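# ON THE INFORMATION NEEDED TO CHOOSE AN OPTIMAL TECHNOLOGY

Claude

*Autonomous unpublished manuscript*

An enterprise has $n$ departments. Each obtains one commodity under constant returns, and each alone knows its methods of production. This paper asks how much must be said before they can settle on a technology of nearly least cost. An expected total of $n^{1+o(1)}$ bits is shown to suffice, provided that the coefficients, the optimal gross outputs and the reciprocal of the permitted error are polynomially bounded in $n$. Messages are public, departments may volunteer to speak, the procedure is randomized, and computation is not counted. There is no limit on the number of activities or on the number of inputs each uses. The exponent cannot be lowered, and cutting plane methods give only a quadratic bound. The result extends to discounted Markov decision problems divided between two parties. If the departments must also learn their output levels, or if resources are in fixed supply, order $n^2$ bits can be necessary.

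## 1. The Basic Model

We work with the production system of Weitzman [19]. Department $i$ obtains commodity $i$, for $i=1,\dots,n$. An *activity* is a pair $(c,a)$, where $c\ge0$ is the direct cost and the column vector $a\ge0$ lists the inputs used per unit of output. Department $i$ has a non-empty set $A_i$ of activities, which may be infinite. There is no joint production.

Prices are row vectors and quantities are column vectors. Vector inequalities hold component by component, $\mathbf 1$ is the column of ones, and logarithms are natural unless a base is shown.

A *technology* is a choice of one activity per department. It has a row $c$ of direct costs and a matrix $P$ whose columns are the input vectors. It is *productive* if $P$ has spectral radius less than one. In that case its unit costs, and its gross outputs for the final demand $\mathbf 1$, are

$$\pi=c(I-P)^{-1},\qquad X=(I-P)^{-1}\mathbf 1 .$$

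A productive technology is *optimal* if its unit costs $\pi^*$ solve the extremal equations

$$\pi_i^*=\min\{c+\pi^*a:\ (c,a)\in A_i\},\qquad i=1,\dots,n. \tag{1}$$

Every productive technology then has $\pi\ge\pi^*$. When the sets $A_i$ are finite and the demand $\mathbf 1$ can be met, an optimal technology exists ([19], Theorems 1 and 2 and equation (7)).

A productive technology is *$\varepsilon$-optimal* if $(\pi-\pi^*)\mathbf 1\le\varepsilon$. It obtains every commodity within $\varepsilon$ of least cost.

Let $W\ge16$ be an integer. The system is *$W$-bounded* if

(i) every activity has $c\le W$ and $\sum_j a_j\le W$, and

(ii) there is an optimal technology with $\sum_i X_i\le W$.

Condition (ii) implies $W\ge n$. The other technologies need not be productive.

## 2. The Planning Problem

The numbers $n$, $W$ and $\varepsilon$ are known to all. The set $A_i$ is known only to department $i$.

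A *procedure* consists of rounds and keeps a public record. In each round, every department decides whether to ask for the floor. It may base this decision, and its message, on its own activities, on the record, and on a common lottery. The lowest numbered applicant is recognized, and its number and message are entered in the record. If nobody applies, the number $0$ is entered.

Every round, including a silent one, is charged $\lceil\log_2(n+1)\rceil$ bits plus the length of the message in a self-delimiting code.¹ The record and the lottery determine when the procedure stops. Each department then selects one of its own activities.

**Theorem 1:** There is an absolute constant $C$ with the following property. Given $n$, $W$ and $0<\varepsilon<1$, put $L=\log(W/\varepsilon)$. There is a procedure which, on every $W$-bounded system, stops with probability one and selects an $\varepsilon$-optimal technology whenever it stops. The expected length of its record is at most

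$$C\,n\,L\log L\,\exp\!\big(C\sqrt{\log W\,\log\log W}\big)\quad\text{bits.} \tag{2}$$

The record also yields prices $\hat\pi\ge\pi^*$ with $(\hat\pi-\pi^*)\mathbf 1\le\varepsilon$.

When $W$ and $1/\varepsilon$ are polynomial in $n$, the bound is $n^{1+o(1)}$. Merely posting the optimal prices takes order $n\log n$ bits, and a single technology matrix has $n^2$ entries. Thus the prices can be discovered with little more communication than it takes to announce them.²

The familiar methods do not give such a bound. Successive approximations post $n$ prices at each iteration, and the number of iterations can grow as a power of $W$. Activity iteration, with prices formed at the center, calls for a whole technology matrix. A cutting plane method needs only about $n$ activities, but each has $n$ coefficients. Apart from logarithmic factors, $n^2$ is the best earlier bound known to us for the class of polynomially bounded systems.³

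The proof has two parts. Section 3 shows that, whatever is believed about the optimal prices, the optimal activities have short unbiased reports which are accurate enough on average. Section 4 constructs a measure of uncertainty which such reports must reduce. Section 5 combines them.

> ¹ The lowest numbered applicant can be found by $\lceil\log_2(n+1)\rceil$ questions of the form "does any department numbered at most $j$ wish to speak?" Since silent rounds are charged, nothing is conveyed free of charge by the timing of a message. Section 6 treats the convention under which every party must be polled.
>
> ² The informational economy of prices is the theme of Hayek [10]. The theory of Mount and Reiter [13] measures the messages needed to verify an equilibrium. Malinvaud [12] and Weitzman [19] give procedures for reaching one when the center knows little about production. Our count includes everything said along the way.
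>
> ³ For linear programs divided among several parties, see Vempala, Wang and Woodruff [18]. Ghadiri et al. [8] minimize a sum of convex functions, the $i$th depending on $d_i$ variables, with about $\sum d_i^2$ bits. The closest result is that of Blikstad et al. [4], who obtain $O(n\log^2n)$ bits for transshipment and for deterministic Markov decision problems. Their method relies on each activity involving at most two commodities, so that it can be reported exactly.

## 3. Short Reports

The main task is to halve a box known to contain the optimal prices. If the box is $\pi^0+[0,\Delta]^n$, write $\pi=\pi^0+\Delta v$. The loss $c+\pi a-\pi_i$ on an activity of department $i$, divided by $\Delta$, has the form

$$t(v)=b+va-v_i . \tag{3}$$

Fix an integer $N>n$. In a *reduced system*, department $i$ holds finitely many losses of the form (3), with $a\ge0$ and $\sum_j a_j\le N$. There is a point $v^*\in[0,1]^n$ at which every loss is non-negative. There are also losses $t_1,\dots,t_n$, one per department, which vanish at $v^*$ and whose input vectors form a productive matrix $P$ with $\sum_iX_i\le N$.

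The row $(t_1(v),\dots,t_n(v))$ equals $(v^*-v)(I-P)$. Since $(I-P)^{-1}\ge0$, it follows that

$$\sum_iX_it_i(v)=(v^*-v)\mathbf 1,\qquad \sum_j|v_j^*-v_j|\le\sum_iX_i|t_i(v)| . \tag{4}$$

We use the parameters

$$\ell=\log N,\quad \eta=\sqrt{\frac{\log\ell}{\ell}},\quad p=1+\eta,\quad R=N^5,\quad \theta=R^{-\eta},\quad s=\lceil \ell^{4/\eta}\rceil . \tag{5}$$

Both $s$ and $1/\theta$ are $\exp(O(\sqrt{\ell\log\ell}))$, and both grow faster than every power of $\ell$. Throughout, $N$ exceeds a sufficiently large absolute constant. In particular, $\eta\le1/5$ and $8\ell+12\le s\le N$. The letter $C$ denotes an absolute constant which may change from line to line.

A *belief* is a probability distribution $\mu$ with finite support $V\subset[0,1]^n$. Given a belief, write

$$\|g\|=\Big(\int|g|^p\,d\mu\Big)^{1/p}.$$

Let $\mathcal R$ be the set of functions $b+vq-v_i$ in which $q\ge0$ has at most $2s$ non-zero components, and $b$ and the $q_j$ are multiples of $N^{-4}$ of absolute value at most $N$. A member of $\mathcal R$ can be named with $O(s\ell)$ bits. Its absolute value on the cube is at most $2N^2$.

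A loss $t$ *has a report of error $e$* if it is a convex combination of functions $f\in\mathcal R$, each satisfying $\|f-t\|\le e$. By drawing $f$ at random from this combination, a department describes a fictitious activity with few inputs. The expected loss on the fictitious activity is correct at every price vector.

The difficulty is that a loss may be a very small difference between the value of the output and the value of the inputs. Ordinary sampling of the inputs can then produce an error far larger than the loss. The next lemma shows that, on average, such cancellation is confined to $O(\ell)$ directions per department.⁴

**Lemma 1:** Let $\varphi_0,\dots,\varphi_n$ be points of a finite dimensional Euclidean space with norm $|\cdot|$. There are linear subspaces $F_0,\dots,F_n$, each of dimension at most $4\ell$, with the following property. For all weights $w_{ij}\ge0$ such that $\sum_jw_{ij}=\sum_jw_{ji}$ for every $i$,

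$$\sum_{i,j}w_{ij}\operatorname{dist}(\varphi_j-\varphi_i,F_i)\le\sqrt{8\ell}\;\sum_i\Big|\sum_jw_{ij}(\varphi_j-\varphi_i)\Big| . \tag{6}$$

*Proof:* Let $\xi$ be a standard Gaussian vector. Attach a number $k_\varphi$ to each of the distinct points $\varphi$, and consider

$$\mathbb E\max_\varphi\big(\langle\xi,\varphi\rangle-k_\varphi\big)+\operatorname{mean}(k).$$

This convex function of $k$ is unchanged when a constant is added to all the $k_\varphi$. It is at least $\operatorname{mean}(k)-\min(k)$, so it has a minimum. Ties have probability zero, so it is differentiable. At the minimum, therefore, each distinct point is the maximizer with the same probability.

Write $k_i$ for the number attached to $\varphi_i$. The convex set

$$K_i=\{\xi:\ k_j-k_i-\langle\xi,\varphi_j-\varphi_i\rangle\ge0\ \text{ for all } j\}$$

has probability at least $1/N$. Let $m_i$ and $\Sigma_i$ be the mean and covariance of $\xi$ conditional on $K_i$. The conditional law has relative entropy at most $\ell$ with respect to the standard Gaussian. Since a Gaussian has the greatest entropy for a given covariance,

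$$\tfrac12|m_i|^2+\tfrac12\sum_\kappa(\kappa-1-\log\kappa)\le\ell,$$

where $\kappa$ runs over the eigenvalues of $\Sigma_i$. Hence $|m_i|\le\sqrt{2\ell}$. An eigenvalue below $1/4$ contributes more than $1/4$ to the left side, so there are at most $4\ell$ of these. Let $F_i$ be spanned by their eigenvectors.

Conditional on $K_i$, the variable $k_j-k_i-\langle\xi,\varphi_j-\varphi_i\rangle$ is non-negative. It is log-concave, being an affine image of a log-concave vector [16]. The standard deviation of a non-negative log-concave variable does not exceed its mean [3]. Therefore

$$\tfrac12\operatorname{dist}(\varphi_j-\varphi_i,F_i)\le k_j-k_i-\langle m_i,\varphi_j-\varphi_i\rangle .$$

Multiply by $w_{ij}$ and add. The terms in $k$ cancel because the weights balance. The bound on $|m_i|$ then gives (6). ∎

**Theorem 2:** Take any reduced system and any belief, and put $S=\sum_iX_i\|t_i\|$. The losses $t_i$ have reports of errors $e_i\ge N^{-2}$ such that

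$$\sum_iX_ie_i\le\frac S{48}+\frac2N . \tag{7}$$

*Proof:* Regard all functions as elements of $\mathbb R^V$. Apply Lemma 4 (Appendix 2) to the family $\{f-t_i: f\in\mathcal R,\ 1\le i\le n\}$. Give weight $X_i$ to $t_i$ and weight $1/N$ to the constant function $1$. We obtain a weighted Euclidean norm $|\cdot|$ and a number $\Lambda\le Cs\ell$ such that

$$\|f-t_i\|\le2\Lambda^{1/p-1/2}|f-t_i|,\qquad \sum_iX_i|t_i|+\frac{|1|}N\le\frac2\eta\Big(S+\frac1N\Big). \tag{8}$$

Let $u=\mathbf 1^{\mathsf T}(I-P)^{-1}$, so that $u_i=1+\sum_ju_jP_{ji}>0$. For $1\le i,j\le n$, set

$$w_{ij}=X_iP_{ji}u_j,\qquad w_{i0}=X_i,\qquad w_{0j}=u_j,\qquad w_{00}=0 .$$

At each $i\ge1$ the incoming and outgoing weights both total $X_iu_i$. The weights therefore balance at $0$ as well.

Let $\varphi_0=0$, and let $\varphi_j$ be the function $(v_j-v_j^*)/u_j$. Then $\sum_jw_{ij}(\varphi_j-\varphi_i)$ equals $X_it_i$ for $i\ge1$. For $i=0$ it equals $-\sum_jX_jt_j$, by (4).

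Take $F_i$ from Lemma 1, and enlarge it to $F_i'$ by adjoining $\varphi_i$ and the constants. The coordinate function $v_j$ differs from $u_j(\varphi_j-\varphi_i)$ by a member of $F_i'$. Hence (6) gives

$$\sum_iX_i\sum_jP_{ji}\operatorname{dist}(v_j,F_i')\le2\sqrt{8\ell}\,\sum_iX_i|t_i| .$$

Now apply Lemma 3 (Appendix 1) to the input vector of $t_i$. Use the functions $v_j$, the subspace $F_i'$, and numbers $\rho_j$ which exceed $\operatorname{dist}(v_j,F_i')$ by an arbitrarily small amount. This expresses $t_i$ as a convex combination of functions $b+vq-v_i$ having at most $s+8\ell+12\le2s$ inputs. Here $0\le q_j\le N$, and $|b|\le N$ because $t_i(v^*)=0$.

Each of these functions is in turn a convex combination of members of $\mathcal R$, obtained by rounding its non-zero coefficients up or down. Rounding changes a function by at most $N^{-3}$ on the cube, and hence by at most $N^{-3}|1|$ in norm. Thus $t_i$ is a convex combination of functions $f\in\mathcal R$ with $|f-t_i|\le d_i$, where

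$$\sum_iX_id_i\le12\sqrt{\ell/s}\,\Big(\sum_iX_i|t_i|+\frac{|1|}N\Big).$$

Put $e_i=2\Lambda^{1/p-1/2}d_i+N^{-2}$. By (8), $t_i$ has a report of error $e_i$, and

$$\sum_iX_ie_i\le\frac{C\ell}{\eta}\,s^{-\eta/p}\Big(S+\frac1N\Big)+\frac1N .$$

Since $s^{-\eta/p}\le\ell^{-3}$ and $1/\eta\le\sqrt\ell$, this implies (7) for large $N$. ∎

The weights in this proof are flows of value between departments. They balance because each activity has a single output to which all its inputs can be charged.

> ⁴ The division into cells of equal probability is classical in optimal transport [1], and a similar balancing appears in [6]. Its use here is modeled on the Alexandrov–Bakelman–Pucci argument [5]. The conclusion is akin to Kleiner's bounds on spaces of harmonic functions [11], but needs no growth assumption.

## 4. A Measure of Uncertainty

A cutting plane method measures progress by the volume of the set of prices not yet excluded. A random report excludes nothing with certainty, so we measure the belief instead.

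Covariance alone is unsuitable, because it may be dominated by events too rare to matter. We therefore allow rare events to be set aside, at a charge proportional to their entropy, and we use several rates of charge together.⁵

Let $v$ have law $\mu$. For a partition $Y$ of $V$, let $H(Y)$ be its entropy, put $r=v-\mathbb E[v\mid Y]$, and let $\Sigma_Y=\mathbb E[r^{\mathsf T}r]$. Define

$$\Psi_\lambda(\mu)=\min_Y\big\{\lambda H(Y)+\log\det(I+R^4\Sigma_Y)\big\}.$$

Let $h$ run through $1,2,4,\dots$, ending with the first power of two which is at least $R$. Put $\beta=\theta^5$ and

$$\Psi(\mu)=\sum_h\Psi_{\beta h^p}(\mu).$$

The trivial partition shows that

$$0\le\Psi(\mu)\le Cn\ell^2 . \tag{9}$$

An affine function $g$ is *standard* for $\mu$ if $\|g\|\le1$ and $|g(v)|\le R$ throughout the cube.

Let $M$ be a message with finitely many values, jointly distributed with $v$, and let $\mu_M$ be the law of $v$ given $M$. We write $\mathbb E$ for expectation under the true joint law. We write $\mathbb E_0$ for expectation when $v$ and $M$ keep their separate laws but are independent.

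**Theorem 3:** Suppose that $\Psi(\mu)-\mathbb E\Psi(\mu_M)\le\theta^8$. For each value of $M$, let $g_M$ be standard for $\mu$. Then, both for $\psi(x)=x$ and for $\psi(x)=|x|^p$,

$$\big|\mathbb E\,\psi(g_M(v))-\mathbb E_0\,\psi(g_M(v))\big|\le\theta/100 . \tag{10}$$

*Proof:* Fix $h$ and put $\lambda=\beta h^p$, so that $1/R\le\lambda\le4R^2$. Let $Y$ attain $\Psi_\lambda(\mu)$, and write $B=\Sigma_Y+R^{-4}I$.

*(a) The residual is small.* Let $g$ be standard, with gradient $a$. The Euclidean length of $a$ is at most $2R$. We claim that

$$a^{\mathsf T}Ba\le C(\lambda\ell)^{2/p-1}. \tag{11}$$

The variable $\zeta=ra=g(v)-\mathbb E[g(v)\mid Y]$ satisfies $\|\zeta\|\le2$ and $|\zeta|\le2R$. Put $z_0=(C_1\lambda\ell)^{1/p}\ge1/R$, where $C_1$ is a large constant. Let $z=0$ if $|\zeta|\le z_0$. Otherwise let $z$ be $\zeta$ rounded toward zero to a signed power of two.

The variable $z$ has $O(\ell)$ values, and it is non-zero with probability $q\le4/(C_1\lambda\ell)$. Hence

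$$H(z)\le q\big(1+\log(1/q)\big)+q\log(C\ell)\le C\ell\,(q+R^{-4}).$$

Choose $C_1$ so that $\lambda H(z)\le1/2$.

Let $B'$ be the matrix corresponding to the finer partition $(Y,z)$. Then $B'\preceq B$, while the optimality of $Y$ gives $\det B'\ge\frac12\det B$. Together these imply $B'\succeq\frac12B$. Therefore

$$\tfrac12a^{\mathsf T}Ba\le a^{\mathsf T}B'a\le\mathbb E(\zeta-z)^2+4R^{-2}\le4z_0^{2-p}+\tfrac14a^{\mathsf T}Ba+4R^{-2}.$$

Since $R^{-2}\le z_0^{2-p}$, this proves (11).

*(b) The message changes little.* Put $B_M=\mathbb E[r^{\mathsf T}r\mid M]+R^{-4}I$, so that $\mathbb EB_M=B$. We may use the partition $Y$ for $\mu_M$. Replacing the old cell means by the new ones only decreases the residual matrix. Consequently

$$\Psi_\lambda(\mu)-\mathbb E\Psi_\lambda(\mu_M)\ge\lambda\, I(Y;M)+\mathbb E\sum_\kappa(\kappa-1-\log\kappa).$$

Here $I(Y;M)$ is mutual information, and $\kappa$ runs over the eigenvalues of $B^{-1/2}B_MB^{-1/2}$, whose sum has expectation $n$.

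Every term on the right is non-negative. This holds for each $h$, so the left side is at most $\theta^8$. Since $\kappa-1-\log\kappa\ge\kappa/2-1$, we obtain

$$I(Y;M)\le\theta^3h^{-p},\qquad \mathbb E\,\kappa_{\max}\le4 . \tag{12}$$

Put $x=g_M(v)$ and $y=g_M(\mathbb E[v\mid Y])$. Note that $\beta\ell\le1$ and $2/p-1\ge1/2$. By (11) and (12),

$$\mathbb E(x-y)^2\le\tau^2h^{2-p},\qquad \mathbb E_0(x-y)^2\le\tau^2h^{2-p},\qquad \tau=C(\beta\ell)^{1/4}. \tag{13}$$

*(c) Comparison at height $h$.* Let $[x]_h$ be the point of $[-h,h]$ nearest to $x$. Put $\psi_1(x)=\psi([x]_1)$, and for $h\ge2$ put

$$\psi_h(x)=\psi([x]_h)-\psi([x]_{h/2}).$$

Then $|\psi_h|\le h^p$, and $\psi_h$ has Lipschitz constant at most $2h^{p-1}$. For $h\ge2$ it vanishes on $[-h/2,h/2]$. Also $\sum_h\psi_h=\psi$ on $[-R,R]$.

Let $J$ be the event $|y|>h/4$ when $h\ge2$, and the sure event when $h=1$. Let $Q$ and $Q_0$ be the true and the independent laws of $(Y,M)$. Since $\mathbb E_0|y|^p\le1$, we have $Q_0(J)\le16h^{-p}$.

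Squared Hellinger distance is at most relative entropy, so (12) gives

$$\sum\big(\sqrt Q-\sqrt{Q_0}\big)^2\le\theta^3h^{-p}.$$

In particular, $Q(J)\le25h^{-p}$. The variable $\psi_h(y)$ depends only on $(Y,M)$ and vanishes outside $J$. By the Cauchy–Schwarz inequality,

$$|\mathbb E\psi_h(y)-\mathbb E_0\psi_h(y)|\le h^p\cdot\theta^{3/2}h^{-p/2}\cdot9h^{-p/2}=9\theta^{3/2}.$$

Outside $J$, both $\psi_h(x)$ and $\psi_h(y)$ vanish unless $|x-y|>h/4$. Hence

$$|\psi_h(x)-\psi_h(y)|\le2h^{p-1}|x-y|\,\big(1_J+4|x-y|/h\big).$$

By (13), the right side has expectation at most $10\tau+8\tau^2$ under either law.

Adding over the $O(\ell)$ values of $h$ bounds the left side of (10) by

$$C\ell\,\big(\theta^{3/2}+\theta^{5/4}\ell^{1/4}\big).$$

This is at most $\theta/100$ for large $N$. ∎

> ⁵ The logarithm of a determinant is used to measure Bayesian learning by Hamidi and Bayati [9]. Charging for the entropy of a partition is the rate-distortion idea, applied to learning by Dong and Van Roy [7]. The exponent $p$ serves two purposes here. Theorem 2 needs $p>1$ for sampling to reduce error. Lemma 2 below needs $p$ near $1$, so that a non-negative loss with small mean also has small norm.

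## 5. Solving the Extremal Equations

### *1. A Single Round*

Suppose for the moment that a reduced system is drawn from a finite class according to a known prior distribution. At the start of a round, let $\mu$ be the law of $v^*$ given the record. Let $\bar v$ be its mean, and define its *spread* by

$$D=\Big\|\sum_j|v_j-\bar v_j|\Big\| .$$

If $D\le1/80$, the procedure stops. Otherwise, call a loss $t$ *eligible* if it has a report of some error $e\ge N^{-2}$ with

$$t(\bar v)\le\theta\big(\|t\|/8-3e\big). \tag{14}$$

In economic terms, an activity that can be described accurately is eligible when it nearly breaks even at the expected prices. One that can be described only roughly must show a profit.

A department asks for the floor if it has an eligible loss. If recognized, it chooses one such loss and its report. It announces the power of two $\sigma$ for which

$$\sigma/2<\|t\|+2e\le\sigma,$$

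together with two independent draws $f,f'$ from the report.

Since $t(\bar v)\ge-\|t\|$, condition (14) implies $e\le\|t\|/\theta\le2N^2/\theta$. Thus $\sigma$ has $O(\ell)$ possible values, and a round costs $O(s\ell)$ bits.

**Lemma 2:** If $D>1/80$, the entry $M$ made in the round satisfies $\Psi(\mu)-\mathbb E\Psi(\mu_M)>\theta^8$.

*Proof:* We attach a function $T_M$ to each possible entry. For every system consistent with the record, we show that, on average over the draws,

$$T_M(v^*)\ge0,\qquad \int T_M\,d\mu\le-1/16 . \tag{15}$$

Suppose first that a department speaks. The functions $g=f/\sigma$ and $g'=(f-f')/\sigma$ are standard. Put

$$T_M=g/\theta-\tfrac12|g|^p+|g'|^p .$$

At $v^*$, the average of $g$ is $x=t(v^*)/\sigma$, which lies in $[0,R]$. We have $|g|^p\le2x^p+2|g-x|^p$. By Jensen's inequality, the average of $|g-x|^p$ is at most that of $|g'|^p$. The average of $T_M(v^*)$ is therefore at least $x/\theta-x^p$. This is non-negative because $x^\eta\le R^\eta=1/\theta$.

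For the second inequality, put $\alpha=\|t\|/\sigma$ and $\delta=e/\sigma$, so that $\frac12<\alpha+2\delta\le1$. The average of $\|g\|^p$ is at least $\alpha^p\ge\alpha^2$, while $\|g'\|^p\le2\delta$. By (14), the average of $\int T_M\,d\mu$ is at most

$$\alpha/8-\alpha^2/2-\delta .$$

If $\alpha\ge\frac12$, this is at most $-1/16$. If $\alpha<\frac12$, it is at most $5\alpha/8-\alpha^2/2-1/4$, which is again at most $-1/16$.

Suppose next that nobody speaks. Then (14) fails for each $t_i$, with the errors $e_i$ of Theorem 2. By (4) and (7),

$$(v^*-\bar v)\mathbf 1=\sum_iX_it_i(\bar v)>\theta\,(S/16-6/N).$$

The second relation in (4) gives $\big\|\sum_j|v_j-v_j^*|\big\|\le S$. It follows that $\sum_j|\bar v_j-v_j^*|\le S$, and hence that $D\le2S$. Thus $S>1/160$, and for large $N$

$$(v^*-\bar v)\mathbf 1\ge\theta S/32\ge\theta D/64 .$$

The function $g''(v)=(v-\bar v)\mathbf 1/D$ is standard and has mean zero. So (15) holds with

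$$T_M=4g''/\theta-1/16 .$$

Averaging (15) over the systems gives

$$\mathbb E\,T_M(v)-\mathbb E_0\,T_M(v)\ge1/16 .$$

If the lemma were false, Theorem 3 would apply to each of the four non-constant terms used above, a term being set to zero on entries for which it was not defined. The same difference would then be at most

$$\frac\theta{100}\Big(\frac1\theta+\frac12+1+\frac4\theta\Big)<\frac1{16},$$

a contradiction. ∎

Silence has a simple meaning in this proof. If no department finds an activity worth reporting, then the expected prices are too low in total.

### *2. Removing the Prior*

**Theorem 4:** For every finite class of reduced systems there is a procedure which uses at most $n\exp(C\sqrt{\ell\log\ell})$ bits and has the following property. On each system in the class, with probability at least $4/5$, it names a point within $1/4$ of $v^*$ in every coordinate.

*Proof:* Fix a prior and use the rounds just described. By Lemma 2 and (9), the expected number of rounds is at most $Cn\ell^2\theta^{-8}$. Cut the procedure off after ten times that many. The probability of a cutoff is at most $1/10$, and the number of bits is at most $Cn\ell^3s\theta^{-8}$, which has the required size.

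On stopping, name $\bar v$ rounded to the nearest multiples of $1/8$. Given a record with $D\le1/80$, Markov's inequality shows that $\sum_j|v_j^*-\bar v_j|\le1/8$ with probability at least $9/10$. The overall probability of success is therefore at least $4/5$.

By fixing the random draws, we obtain a deterministic procedure with at least this probability of success under the prior. On records which the prior rules out, let it stop and name any point of the grid.

There are finitely many systems, and finitely many deterministic procedures with this bound on length and this grid of answers. Every prior is met by one of these procedures with success probability at least $4/5$. By the minimax theorem, some lottery over them achieves $4/5$ on every system.⁶ ∎

The bound does not depend on the size of the class. This is what allows the departments to have any number of activities.

### *3. Proof of Theorem 1*

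By increasing $W$ to an absolute constant if necessary, we may suppose that $N=3W^3$ is large enough. Put $\omega=\varepsilon/(2N)$.

*Rounding.* Each department rounds every coefficient of every activity up to a multiple of $\omega$, and adds a further $\omega$ to the direct cost. Only finitely many rounded systems can arise from $W$-bounded ones.

Take the optimal technology in condition (ii). Its cost is $\pi^*\mathbf 1\le W^2$. Its rounded activities meet the demand $\mathbf 1$ when operated at the levels $X/(1-\omega W)$. So the rounded system has an optimal technology, whose prices $\pi'$ satisfy

$$\pi'\mathbf 1\le\frac{\pi^*\mathbf 1+2\omega W}{1-\omega W}\le\pi^*\mathbf 1+\omega N . \tag{16}$$

Let $X'$ be the gross outputs of that technology. Replace its activities by originals from which they were rounded, keeping the levels $X'$. The demand is still met, so the cost is at least $\pi^*\mathbf 1$. The replacement saves at least $\omega\sum_iX_i'$. Hence (16) gives

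$$\sum_iX_i'\le N .$$

Also $\pi'\in[0,N]^n$, and every rounded input vector has sum at most $N$. Thus, for any given box, the rounded systems whose prices lie in that box form a finite class of reduced systems.

*Locating the prices.* Start with the box $[0,N]^n$. Run the procedure of Theorem 4 independently an odd number of times, of order $\log L$, and take the median in each coordinate. If most runs succeed, the box of half the side centered at this median contains $\pi'$.

After $O(L)$ such halvings, the side is less than $\omega/(N+1)$. With a suitable constant in the number of repetitions, all the halvings succeed with probability at least $2/3$. Each run observes its bound on length even if an earlier halving has failed. Let $\hat\pi$ be the center of the last box, with negative components replaced by zero.

*Checking the prices.* Each department finds a rounded activity $(c',a')$ which is cheapest at $\hat\pi$, and tests whether

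$$|c'+\hat\pi a'-\hat\pi_i|<\omega . \tag{17}$$

One round reveals whether any test has failed. All the tests pass if the halvings succeeded, since $\pi'$ solves the extremal equations of the rounded system. If a test fails, start again with a fresh lottery. The expected number of attempts is at most $3/2$, which gives (2).

Suppose that all the tests pass. Each department selects an original of its cheapest rounded activity. The resulting technology satisfies

$$\hat\pi>c+\hat\pi P\ge\hat\pi P\ge0 .$$

It is therefore productive, and its unit costs satisfy $\pi^*\le\pi\le\hat\pi$.

By (17), every rounded activity of department $i$ satisfies $\hat\pi_i\le c'+\hat\pi a'+\omega$. Apply this to the optimal rounded technology, multiply by $X_i'$, and add. With (16), this gives

$$\hat\pi\mathbf 1\le\pi'\mathbf 1+\omega N\le\pi^*\mathbf 1+\varepsilon .$$

The selected technology is $\varepsilon$-optimal. ∎

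> ⁶ This use of the minimax theorem is Yao's [20]. The common lottery is inessential. The logarithm of the logarithm of the number of rounded systems is $O(nL)$. By Newman's sampling argument [14], the lottery for a whole attempt can therefore be replaced by an announcement of $O(nL)$ privately drawn bits.

## 6. Some Extensions

Suppose that the departments are grouped into $m$ divisions, and that each division must be polled in every round. This adds at most $m$ bits per round. For fixed $m$, the bound (2) therefore holds in the ordinary blackboard model of communication. We do not obtain that bound when all $n$ departments must be polled separately.

It is also unnecessary that all the activities for a commodity have the same owner.

**Corollary:** Consider a Markov decision problem with $n$ states, finitely many actions, costs in $[0,1]$ and discount factor $\gamma<1$. Let the actions be divided in any way between two parties. The parties can select a policy whose cost is within $\varepsilon$ of optimal at every state, each selected action being known to its owner. The answer is always correct, and the expected communication is bounded by (2) with $W=\max(16,\lceil n/(1-\gamma)\rceil)$.

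*Proof:* An action is an activity whose input vector is $\gamma$ times its vector of transition probabilities. Every technology has $\sum_iX_i=n/(1-\gamma)$. The proof of Theorem 4 uses ownership only to ensure that somebody can announce an eligible loss when one exists.

For the final check, each party says whether all its rounded activities have loss greater than $-\omega$ at $\hat\pi$. It also uses $n$ bits to list the states at which it has one with loss less than $\omega$. These messages decide (17) and assign each state to a party holding a suitable action. ∎

The last theorem shows that the dependence on $n$ in Theorem 1 is nearly the best possible. It also shows that two natural enlargements of the problem destroy the saving. It concerns procedures which, like ours, are correct whenever they stop.

**Theorem 5:** Let $n=2k\ge4$. For each task below, every such procedure has at least the stated expected length on some system.

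(a) Selecting an $\varepsilon$-optimal technology in an $n^2$-bounded system requires $k\log_2\big(1/(3\sqrt\varepsilon)\big)$ bits.

(b) Letting every department learn its gross output for the demand $\mathbf 1$, with error less than $1/2$, requires $k^2$ bits. This holds even in $n^2$-bounded systems with one activity per department.

(c) Suppose that activities may also use $k$ resources in fixed supply. Letting every department learn the proportions in which to operate its activities, in a feasible plan whose excess cost is less than $1/2$, requires $k^2$ bits. This holds even when all data are integers between $0$ and $k$.

*Proof:* In each example only the first $k$ departments have private information. Fix the lottery. The answers of the other departments are then functions of the record. We show that distinct systems in a certain finite family have distinct records. Complete records form a prefix-free set, so their average length is at least the binary logarithm of the size of the family. Averaging over the lottery gives the result.

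(a) Department $j\le k$ purchases its commodity at a private price $z_j\in[0,1]$, a multiple of $3\sqrt\varepsilon$. Department $k+j$ may use any amount $x\in[0,1]$ of commodity $j$, at a direct cost of $(1-x)^2/2$. Its excess unit cost is $(x-1+z_j)^2/2$. An $\varepsilon$-optimal choice therefore determines $z_j$.

(b) The last $k$ departments purchase their commodities at price one. Department $i\le k$ has no direct cost and uses $z_{ij}\in\{0,1\}$ units of commodity $k+j$. The gross output of commodity $k+j$ is $1+\sum_iz_{ij}$, so the record determines the column sums of $z$.

Suppose that $z$ and $z'$ give the same record. Replace any one row of $z$ by the corresponding row of $z'$. By induction on the rounds, the record is unchanged. The column sums are then unchanged, so the two rows are equal. Hence $z=z'$.

(c) Each resource has supply $k$. Department $i\le k$ must deliver one unit, has no direct cost, and uses $z_{ij}\in\{0,1\}$ units of resource $j$. Department $k+j$ must deliver $k$ units. It can purchase them at price one, or make each from one unit of resource $j$ at no direct cost.

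Put $Z_j=\sum_iz_{ij}$. Department $k+j$ must purchase at least $Z_j$ units, and the least total cost is $\sum_jZ_j$. In a plan with excess cost less than $1/2$, the proportion it purchases lies in $[Z_j/k,\,(Z_j+\frac12)/k)$. The record again determines the column sums, and the argument of (b) applies. ∎

Weitzman [19] observes that price iteration is dual to the method of material balances. Theorem 1 and part (b) show that the two calculations have very different informational requirements when departments know only their own inputs. He also expects scarce resources to weaken decentralization. Part (c) measures the effect: the information needed to choose techniques rises from almost linear to at least quadratic in the number of departments.

Theorem 1 concerns information only. The procedure is obtained through the minimax theorem, and we give no useful bound on the calculation it requires. Departments are assumed to follow the rules, and no improving technology is promised before the procedure stops. Whether almost linear communication is compatible with polynomial computation, or with a deterministic procedure, is left open.

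## Appendix 1

### Replacing an Input Vector by Sparse Ones

The following is a form of Maurey's sampling lemma [15] with some linear constraints kept exactly. The proof is by iterated rounding, in the manner of [2].

**Lemma 3:** Let $\chi_1,\dots,\chi_n$ be vectors in a Euclidean space, and let $F$ be a subspace of dimension $d$. Let $\rho_j>0$ satisfy $\rho_j\ge\operatorname{dist}(\chi_j,F)$. Every $a\ge0$ is a convex combination of vectors $q\ge0$ which have at most $s+2d+8$ non-zero components and satisfy

$$\sum_jq_j=\sum_ja_j,\qquad \Big|\sum_j(q_j-a_j)\chi_j\Big|\le\frac2{\sqrt s}\sum_ja_j\rho_j .$$

*Proof:* We may suppose that $G=\sum_ja_j\rho_j>0$. Use the coordinates $y_j=sq_j\rho_j/G$. Let $y^0$ correspond to $a$, so that its components sum to $s$. Let $\Omega$ be the linear map whose $j$th column is the component of $\chi_j/\rho_j$ orthogonal to $F$. Each column has length at most one.

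Start at $y=y^0$, and call $j$ *open* if $0<y_j<1$. Suppose that $m>2d+8$ coordinates are open. Consider the directions $x$, supported on the open coordinates, which satisfy two requirements:

1. They preserve $\sum_jy_j$, $\sum_jq_j$, and the projection of $\sum_jq_j\chi_j$ on $F$.
2. They satisfy $x\perp y-y^0$ and $\Omega x\perp\Omega(y-y^0)$.

These are at most $d+4$ linear conditions, so the directions form a space of dimension greater than $m/2$. Over an orthonormal basis of this space, the numbers $|\Omega x|^2$ sum to at most $m$. Hence some unit direction has $|\Omega x|^2\le2$.

Move from $y$ along $x$, and also along $-x$, until an open coordinate first reaches $0$ or $1$. The point $y$ is a convex combination of the two points reached, and each has fewer open coordinates. Repeat from each of them.

The two orthogonality conditions preserve the inequality

$$|\Omega(y-y^0)|^2\le2|y-y^0|^2 .$$

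No coordinate moves by more than one, so $|y-y^0|^2\le\sum_j|y_j-y_j^0|\le2s$. The error is therefore

$$\frac Gs\,|\Omega(y-y^0)|\le\frac{2G}{\sqrt s}.$$

At a terminal point, at most $2d+8$ coordinates are open, and at most $s$ are greater than or equal to one. ∎

## Appendix 2

### A Change of Norm

The proof below uses the classical representation of $L_p$ norms by stable random variables [17].

**Lemma 4:** Let $\mathcal G$ be a non-empty finite family of functions on $V$, and put $\Lambda=\log(3\,\#\mathcal G)$. Let $g_i$ be finitely many further functions, with weights $x_i\ge0$. There is a norm $|g|=\big(\sum_v\nu_v\,g(v)^2\big)^{1/2}$, with all $\nu_v>0$, such that

$$\|g\|\le2\Lambda^{1/p-1/2}|g|\quad\text{for all }g\in\mathcal G,\qquad \sum_ix_i|g_i|\le\frac2\eta\sum_ix_i\|g_i\| .$$

*Proof:* Let $Z$ be a positive stable variable with $\mathbb E\exp(-zZ)=\exp(-z^{p/2})$ for $z\ge0$. Take independent copies $Z_v$, and put $\nu_v=\mu(v)^{2/p}Z_v$. Comparison of Laplace transforms shows that $|g|^2$ has the law of $\|g\|^2Z$.

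With $z=(2\Lambda)^{2/p}$, Markov's inequality gives

$$\Pr(Z\le\Lambda/z)\le\exp(\Lambda-2\Lambda)=\exp(-\Lambda).$$

Since $\Lambda/z\ge\Lambda^{1-2/p}/4$, the first conclusion fails with probability at most $1/3$.

Next,

$$\mathbb E\sqrt Z=\frac1{2\Gamma(1/2)}\int_0^\infty\big(1-\exp(-z^{p/2})\big)z^{-3/2}\,dz\le\frac{2/\eta+2}{2\Gamma(1/2)}\le\frac1\eta .$$

By Markov's inequality, the second conclusion fails with probability at most $1/2$. Some choice of the $Z_v$ therefore satisfies both. ∎
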